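\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\sP}{\mathsf P}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\fluc}{\mathrm{fluc}}
\newcommand{\Ks}{\mathbb K^{\rm sine}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title[All-Order Transfer]{All-Order Transfer: From the Gaussian Ensembles to Sub-Gaussian Wigner Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the eigenvalues of a real symmetric or complex Hermitian Wigner matrix with sub-Gaussian entries to those of the Gaussian ensemble with the same off-diagonal second moments. A single differential operator turns Gaussian expectations into Wigner expectations, with error $\exp(-N^c)$, for all bounded symmetric statistics that are band-limited slightly beyond the inverse level spacing. As a consequence all correlation functions, tested against smooth functions, have complete asymptotic expansions: around the sine process, uniformly along the transition from the Airy regime into the bulk, and around the Gaussian correlation functions at the edge. Discrete entries are allowed, and Dyson's Brownian motion is not used.
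\end{abstract}

\maketitle

\section{Introduction and Statement of Results}

The local eigenvalue statistics of large Wigner matrices are governed by the sine kernel inside the spectrum and by the Airy kernel at its ends. Neuschel and Venker \cite{NV} described the passage between such regimes for the limiting kernels. They expanded the Airy and Pearcey kernels around the sine kernel to all orders and computed the leading fluctuation, which has a smooth and a rapidly oscillating part. Expansions of this kind rest on exact formulas, while the usual proofs of universality lose much more than the size of the fluctuation in the bulk. This raises a question: do the expansions survive for matrices without exact formulas, and how does the law of the entries enter?

We answer this for Wigner matrices with sub-Gaussian entries. Up to a stretched exponential error, the law of the entries enters band-limited statistics only through one differential operator, composed of infinitesimal changes of the spectral variable. The operator is the same for all correlation functions and all parts of the spectrum.

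Let $w_0$ be a real random variable, and let $w$ be real ($\beta=1$) or complex with $\E w^2=0$ ($\beta=2$). We assume throughout that
\begin{equation}\label{ass}
\E w=\E w_0=0,\qquad \E|w|^2=1,\qquad \E e^{c|w|^2}+\E e^{cw_0^2}<\infty\quad\text{for some }c>0.
\end{equation}
The \emph{Wigner matrix} $W$ is the $N\times N$ Hermitian matrix whose entries on and above the diagonal are independent, distributed as $w_0/\sqrt N$ on the diagonal and as $w/\sqrt N$ above it. The Gaussian case with $\E w_0^2=2/\beta$ is denoted by $G$. It is the GOE for $\beta=1$ and the GUE for $\beta=2$. We put
\[
\sigma:=\E w_0^2-\frac2\beta,\qquad \kappa:=\E|w|^4-1-\frac2\beta .
\]
The $m$-point correlation measure $R^W_m$ of the eigenvalues $x_1,\dots,x_N$ of $W$ is defined by $\int f\,dR_m^W=\E\sum f(x_{j_1},\dots,x_{j_m})$, the sum running over distinct indices. We define $R_m^G$ likewise.

Fix $\delta:=10^{-4}$. Let $\cB_N$ be the set of symmetric entire functions $F$ on $\C^N$ with
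\begin{equation}\label{class}
|F(x)|\le\exp\Big(N^{1+\delta}\max_j|\Im x_j|\Big).
\end{equation}
We write $F(H)$ for the value of $F$ at the eigenvalues of a matrix $H$. These band-limited statistics resolve individual eigenvalues, since the level spacing in the bulk is of order $1/N$.

Let $U_k$ be the Chebyshev polynomials with $U_{k-1}(2\cos\theta)=\sin(k\theta)/\sin\theta$. On functions of any number of variables define
\[
X_k:=\frac1N\sum_jU_{k-1}(x_j)\frac{\partial}{\partial x_j},\qquad X_\lambda:=X_{\lambda_1}\cdots X_{\lambda_l},
\]
where $\lambda=(\lambda_1\ge\dots\ge\lambda_l)$ is a partition of $|\lambda|$ into $l=l(\lambda)$ parts. Thus $X_k$ generates the change of variable $x\mapsto x+U_{k-1}(x)/N$, applied to all eigenvalues at once. Our main result is the following.

\begin{thm}\label{thm:main}
Assume \eqref{ass}. For all large $N$ there is an operator
\[
\cD_N=\sum_\lambda c_\lambda(N)X_\lambda,\qquad c_\emptyset(N)=1,\qquad c_\lambda(N)=0\ \text{ for }|\lambda|>3\lceil N^{1/200}\rceil,
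\]
whose coefficients depend only on $N$ and the laws of $w$ and $w_0$, with the following properties.
\begin{enumerate}
\item[(a)] For every $F\in\cB_N$,
\[
\big|\E F(W)-\E(\cD_NF)(G)\big|\le\exp(-N^{1/200}).
\]
\item[(b)] There are numbers $c_{\lambda,j}$, independent of $N$, such that for all $A\ge1$ and $j,J\ge0$
\[
\sum_\lambda A^{|\lambda|}|c_{\lambda,j}|<\infty,\qquad
\sum_\lambda A^{|\lambda|}\Big|c_\lambda(N)-\sum_{j<J}c_{\lambda,j}N^{-j/2}\Big|=\cO(N^{-J/2}).
\]
The leading coefficients are given by
\begin{equation}\label{lead}
\sum_\lambda c_{\lambda,0}\,y_{\lambda_1}\cdots y_{\lambda_l}=\exp\Big(\frac\sigma2(y_1^2+y_2)+\frac\kappa4(y_2^2+y_4)\Big).
\end{equation}
\item[(c)] Fix $m$. Let $f=f_N$ be smooth and supported in $[-3,3]^m$, with $\|\partial^\alpha f\|_\infty\le C_\alpha N^{|\alpha|}$ for all $\alpha$. Then for every $J$, uniformly in such $f$,
\[
\int f\,dR_m^W=\int\cD_Nf\,dR_m^G+\cO(N^{-J}).
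\]
\end{enumerate}
\end{thm}

\begin{remark}
The class $\cB_N$ contains $N^{-m}\prod_{a=1}^m\Tr e^{it_aH}$ whenever $\sum|t_a|\le N^{1+\delta}$. So (a) applies to the spectral form factor up to and beyond the Heisenberg time $t\asymp N$. It also applies to multi-time statistics of non-intersecting Brownian motions started from $W$. Indeed, for an invariant matrix Brownian motion $B$, the function
\[
x\mapsto N^{-m}\,\E\prod_{a=1}^m\Tr e^{it_a(\operatorname{diag}(x)+B(\tau_a))}
\]
lies in $\cB_N$, since the eigenvalues of $\operatorname{diag}(x)+B(\tau)$ satisfy $|\Im z|\le\max_j|\Im x_j|$.
\end{remark}

We next apply Theorem \ref{thm:main} to the transition from the Airy regime to the sine kernel $\Ks(u,v)=\frac{\sin\pi(u-v)}{\pi(u-v)}$. For a kernel $S$ define functions of $u_1,\dots,u_m$ by $\sP_2[S]:=\det[S(u_a,u_b)]_{a,b=1}^m$ and
\[
\sP_1[S]:=\Pf\begin{bmatrix}(\partial_2S)(u_a,u_b)&S(u_a,u_b)\\-S(u_b,u_a)&\int_{u_b}^{u_a}S(t,u_b)\,dt-\frac12\sgn(u_a-u_b)\end{bmatrix}_{a,b=1}^m .
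\]
The sine process of class $\beta$ has correlation functions $\sP_\beta[\Ks]$. For an energy $E=2\cos\theta$ with $0<\theta<\pi$ put
\[
\rho:=\frac{\sin\theta}\pi,\qquad\Lambda:=N\sin^3\theta,\qquad\Phi:=N(\theta-\sin\theta\cos\theta).
\]
Here $\rho$ is the semicircle density at $E$. The parameter $\Lambda$ is of order $N$ in the bulk and of order one in the Airy regime. For $\varphi\in C_c^\infty(\R^m)$ let
\[
\langle\varphi\rangle_E:=\int\varphi\big(N\rho(x_1-E),\dots,N\rho(x_m-E)\big)\,dR^W_m(x).
\]

\begin{thm}\label{thm:sine}
Assume \eqref{ass}, and fix $m$ and $\varphi\in C_c^\infty(\R^m)$. As $\Lambda\to\infty$, uniformly in $N$ and $E\in(-2,2)$,
\[
\langle\varphi\rangle_E=\int\varphi\;\sP_\beta\big[\Ks+\fluc_\beta\big]\,du+\cO(\Lambda^{-3/2}),
\]
where
\begin{align*}
\fluc_\beta(u,v)&=-\frac1{4\Lambda}\Big\{\big[\pi(u+v)\cos\theta-2\sin\theta\,(\sigma\cos2\theta+\kappa\cos4\theta)\big]\cos\pi(u-v)+h_\beta(u,v)\Big\},\\
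h_1(u,v)&=\sin\big(\pi(u-v)+\theta\big),\\
h_2(u,v)&=e^{-2\sigma\sin^2\theta-\kappa\sin^22\theta}\cos\Big(2\Phi+\sigma\sin2\theta+\frac\kappa2\sin4\theta-\pi(u+v)\Big).
\end{align*}
Moreover, the expansion continues to all orders. There are functions $r_{j,k}(E;u)$, independent of $N$ and $\varphi$, and bounded for $E\in(-2,2)$ and $u$ in compact sets, such that for every $J$, with the same uniformity,
\begin{equation}\label{complete}
\langle\varphi\rangle_E=\sum_{j<J}\Lambda^{-j/2}\sum_{|k|\le m}e^{2ik\Phi}\int\varphi(u)\,r_{j,k}(E;u)\,du+\cO(\Lambda^{-J/2}).
\end{equation}
\end{thm}

\begin{remark}
Let $E=2-aN^{-2/3}$ with $1\ll a\ll N^{4/15}$. Then $\theta\to0$, $\Lambda\sim a^{3/2}$ and $2\Phi-\frac43a^{3/2}\to0$, so
\[
\fluc_2(u,v)=-\frac1{4a^{3/2}}\Big\{\pi(u+v)\cos\pi(u-v)+\cos\Big(\frac43a^{3/2}-\pi(u+v)\Big)+o(1)\Big\}.
\]
This is the fluctuation of the Airy kernel at time zero found in \cite[Remark 1.3]{NV}. It is therefore shared by all complex Wigner matrices satisfying \eqref{ass}. Its dependence on $\sigma$ and $\kappa$ sets in only at macroscopic distance from the edge.
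\end{remark}

In the Airy regime itself, write $\langle\varphi\rangle^W_{\rm edge}:=\int\varphi(N^{2/3}(x_1-2),\dots,N^{2/3}(x_m-2))\,dR_m^W(x)$, and likewise for $G$. Let $D:=\partial_{u_1}+\dots+\partial_{u_m}$.

\begin{thm}\label{thm:edge}
Assume \eqref{ass} and fix $m$. There are differential operators $P_j$ with polynomial coefficients, independent of $N$, such that for every $\varphi\in C_c^\infty(\R^m)$ and every $J$
\[
\langle\varphi\rangle^W_{\rm edge}=\sum_{j<J}N^{-j/6}\langle P_j\varphi\rangle^G_{\rm edge}+\cO(N^{-J/6}).
\]
The first ones are $P_0=1$, $P_1=P_3=0$, $P_2=(\sigma+\kappa)D$ and $P_4=\frac12\big((\sigma+\kappa)^2+\sigma+2\kappa\big)D^2$.
\end{thm}

We now place these results among earlier ones. Edge universality for Wigner matrices goes back to Soshnikov \cite{Sos}. Bulk universality in the complex case is due to \cite{Joh,EPRSY,TV}, and at a fixed energy in the real case to \cite{BEYY}, see also \cite{LSY}. These bulk results pass through matrices with a Gaussian component. Bourgade and Huang \cite{BH} recently found a different route, through a characterization by loop equations.

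As for rates, Schnelli and Xu \cite{SX} obtained $N^{-1/3+\e}$ for the largest eigenvalue. Zhang \cite{Zha} obtained $N^{-1/2+\e}$ for bulk gaps when the entries take sufficiently many values, and conjectured $N^{-1+\e}$. Both papers use the Kolmogorov distance, which our smooth test functions do not control at these rates. The form factor was studied in \cite{CES} for times well below the Heisenberg time. For the Gaussian ensembles, corrections are available from exact formulas, see \cite{GFF,Bor}. We know of no published comparison of general Wigner matrices with Gaussian ones, on the scale of the level spacing, with an error below every power of $N$. The leading term \eqref{lead} agrees with the known dependence on the entries of global linear statistics \cite{KKP} and of mean eigenvalue positions \cite{LS}. Changes of variables were used to compare invariant $\beta$-ensembles in \cite{Shc,BFG}.

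Our proof is a version of the Lindeberg replacement of Tao and Vu \cite{TV}, carried to an order that is a small power of $N$. The usual replacement needs four matching moments, since otherwise its first term is not small. We show that the terms of very high order are small nevertheless. The reason is that a complex perturbation of a $k\times k$ block keeps the spectrum within about $k/N$ of the real axis, an effect familiar from chaotic scattering \cite{FS}. By \eqref{class} and Cauchy's estimates, this bounds mixed derivatives of $F$ without factorial losses. What remains is a Hermite expansion of low degree, similar to the low-degree likelihood ratio in statistics \cite{KWB}. Gaussian integration by parts turns it into $\cD_N$.

We have not optimized the exponents. Wigner matrices have no cusps, so a counterpart of the Pearcey expansion of \cite{NV} would require a deformed model. This case, and that of non-constant variances, are not treated here.

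\section{Proofs}

Throughout, $N$ is large and
\[
L:=\lceil N^{1/200}\rceil=\lceil N^{50\delta}\rceil,\qquad n:=3L,\qquad [k]:=\{1,\dots,k\}.
\]
Constants $C,c$ may depend on the laws of $w,w_0$, and on $m,J,\varphi$ where these occur. We take $W$ and $G$ independent.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $F\in\cB_N$. A symmetric entire function of the eigenvalues is an entire function of the coefficients of the characteristic polynomial. Hence $F$ is entire on the space of all complex matrices, and
\begin{equation}\label{trivial}
|F(H+Z)|\le\exp(N^{1+\delta}\|Z\|)\qquad\text{for Hermitian $H$ and complex $Z$.}
\end{equation}

\subsection{Complex perturbations of a block}
Call a random Hermitian matrix $H$ \emph{mixed} if its entries on and above the diagonal are independent, each distributed as the corresponding entry of $W$ or of $G$. Given $V\subset[N]$ with $|V|=k$ and a complex $k\times k$ matrix $Y$, let $H(Y)$ be $H$ with its $V\times V$ block replaced by $Y$.

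We use the Hanson--Wright inequality \cite{RV}. If a vector $\xi$ has independent, centred, uniformly sub-Gaussian coordinates of variance one, then
\begin{equation}\label{HW}
\mathbb P\big(|\xi^*A\xi-\Tr A|>t\big)\le C\exp\Big(-c\min\Big\{\frac{t^2}{\|A\|_\HS^2},\frac t{\|A\|}\Big\}\Big).
\end{equation}
The real and imaginary parts of a coordinate may be dependent. Indeed, the cross term is the average over all index sets $S$ of $4i\sum_{a\in S,b\notin S}(A_{ab}-A_{ba})\Re\xi_a\Im\xi_b$. Each of these is a quadratic form in independent real variables, and the equivalent $L^p$ form of \eqref{HW} is stable under averaging.

\begin{lem}\label{lem:block}
There is $c_0>0$ with the following property. Let $H$ be mixed and $1\le k\le q\le N^{1/10}$. There is an event $\mathcal A$ of probability at least $1-N^{-10q}$, determined by the entries outside $V\times V$, on which the spectrum of every $H(Y)$ with $\|Y\|\le3c_0$ lies in the strip $|\Im z|\le\eta:=q(\log N)^2/N$.
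\end{lem}

\begin{proof}
We follow the standard proof of the weak local law \cite{ESY}, keeping exponential tails. Write $H(Y)=\left(\begin{smallmatrix}Y&B^*\\B&M\end{smallmatrix}\right)$, $\Gamma=(M-z)^{-1}$ and $s=N^{-1}\Tr\Gamma$. By the usual net argument there is $C_0\ge1$ with $\|M\|,\|B\|\le C_0$ outside an event of probability $e^{-cN}$. Put
\[
\Omega:=\{z:|z|\le3C_0,\ \Im z\ge\eta\},\qquad c_1:=\frac1{12C_0}.
\]
Let $\Gamma^{(i)}$ and $s^{(i)}$ refer to $M$ with row and column $i$ removed, and let $\xi_i$ be the removed column without its diagonal entry. Schur's formula gives
\[
-\frac1{\Gamma_{ii}}=z+s+e_i,\qquad e_i=-M_{ii}+\big(\xi_i^*\Gamma^{(i)}\xi_i-s^{(i)}\big)+\big(s^{(i)}-s\big).
\]
On $\Omega$ we have $|s^{(i)}-s|\le1/(N\eta)$, $\|\Gamma^{(i)}\|\le1/\eta$ and $\|\Gamma^{(i)}\|_\HS^2\le N\Im s^{(i)}/\eta$. All terms are $CN^2$-Lipschitz in $z$. By \eqref{HW} and a union bound over $i$ and a grid, outside an event of probability $N^Ce^{-cN\eta}$,
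\[
|e_i|\le\frac{c_1}9(1+\Im s)\qquad\text{for all $i$ and all $z\in\Omega$.}
\]
If $\Im s\ge2$, this gives $|\Gamma_{ii}|\le1$ for all $i$, a contradiction. So $\Im s<2$ and $|e_i|\le c_1/3$.

Suppose that $|z+s|=c_1$ at some $z\in\Omega$. Then
\[
c_1|s|=\Big|\frac1N\sum_i\Big(1+\frac{e_i}{z+s}\Big)^{-1}\Big|\ge\frac12\cdot\frac34,
\]
which contradicts $|s|\le3C_0+c_1$. Since $\Omega$ is connected and $|z+s|>c_1$ for $|z|=3C_0$, we get $|z+s|>c_1$ on $\Omega$.

Now condition on $M$. For a unit vector $v\in\C^k$, \eqref{HW} applies to $\sqrt NBv$. A union bound over a $1/8$-net of unit vectors and a grid gives $\|B^*\Gamma B-s\|\le c_1/2$ on $\Omega$, outside an event of probability $N^CC^ke^{-cN\eta}$. The excluded events have total probability at most $N^{-10q}$.

Thus the least singular value of $z+B^*\Gamma B$ is at least $c_1/2$ on $\Omega$. The same holds trivially for $|z|\ge3C_0$, and hence, taking adjoints, whenever $|\Im z|\ge\eta$. Since $\det(H(Y)-z)=\det(M-z)\det(Y-z-B^*\Gamma B)$, the lemma holds with $c_0=c_1/8$.
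\end{proof}

For Hermitian $Y$ put $r(Y):=N^{-2\delta}$ if $\mathcal A$ occurs and $\|Y\|_\HS\le c_0$, and $r(Y):=N^{-1-2\delta}$ otherwise. We claim that
\begin{equation}\label{radius}
|F(H(Y'+Z))|\le e^q\quad\text{if $Y'$ is Hermitian, }\|Y'\|_\HS\le\|Y\|_\HS\text{ and }\|Z\|\le r(Y).
\end{equation}
In the second case this follows from \eqref{trivial}. In the first case write $Z=Z_1+iZ_2$ with $Z_1,Z_2$ Hermitian, where we may assume $Z_2\ne0$. The function
\[
\zeta\mapsto F\big(H(Y'+Z_1+\zeta c_0Z_2/\|Z_2\|)\big)
\]
is bounded by $1$ on $[-1,1]$, and by $\exp(N^{1+\delta}\eta)$ on the unit disc. In the upper half disc, the harmonic measure of the arc at $it$ is at most $2t$. The two-constants theorem at $t=\|Z_2\|/c_0$ gives the bound $\exp(2N^{1-\delta}\eta/c_0)\le e^q$, as claimed.

If $Y$ is random and the entries of $\sqrt NY$ are uniformly sub-Gaussian, then $\|Y\|_\HS>c_0$ has probability at most $Ck^2e^{-cN/k^2}\le N^{-10q}$. Therefore
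\begin{equation}\label{radmom}
\E\,r(Y)^{-2q}\le2N^{4\delta q}.
\end{equation}

\subsection{Replacing many entries at once}
An \emph{edge} is a pair $e=\{i,j\}$ with $i\le j$, and it is a \emph{loop} if $i=j$. Let $\mu_e$ and $\gamma_e$ be the laws of $W_{ij}$ and $G_{ij}$, and let $\nu_e:=\mu_e-\gamma_e$. For $i\ne j$ let $\nu_e^+$ and $\nu_e^-$ be the even and odd parts of $\nu_e$ under $y\mapsto-y$.

A \emph{marked graph} $T$ is a set of edges, each carrying one of these signed measures. We give an edge the order $d_e=2$ if it is a loop. Otherwise we put $d_e=3$ if it carries $\nu_e$ or $\nu_e^-$, and $d_e=4$ if it carries $\nu_e^+$. By our assumptions, the measure on $e$ annihilates all polynomials in $y,\bar y$ of degree less than $d_e$.

Let $\langle F\rangle_T$ be the integral of $F$ in which the entries in $T$ are integrated against their signed measures, and the others are distributed as in some mixed matrix. Let $\deg i$ be the number of edges of $T$ containing $i$.

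\begin{lem}\label{lem:graph}
If $q:=\sum_{e\in T}d_e\le N^{1/10}$, then
\[
|\langle F\rangle_T|\le\big(CN^{2\delta-1/2}\big)^q\prod_i(\deg i)^{2\deg i},
\]
where the product runs over the vertices of $T$.
\end{lem}

\begin{proof}
Let $V$ be the vertex set of $T$, so $|V|\le q$. Let $Y$ be the $V\times V$ block and $y_e$ its entry at $e$. Replace $y_e$ by $t_ey_e$ and apply Taylor's formula in each $t_e$. The Taylor polynomials are annihilated, so in $\langle F\rangle_T$ we may replace $F$ by
\[
\int_{[0,1]^T}\Big(\prod_{e\in T}\frac{(1-t_e)^{d_e-1}}{(d_e-1)!}\,\partial_{t_e}^{d_e}\Big)F\;dt .
\]
The matrix with entries $(\deg i\deg j)^{-1/2}$ for $\{i,j\}\in T$, and zero elsewhere, has norm at most one. So \eqref{radius} applies when each $t_e$ moves in a complex disc of radius $r(Y)(\deg i\deg j)^{-1/2}/|y_e|$. By Cauchy's estimates the last display is at most
\[
e^qr(Y)^{-q}\prod_e|y_e|^{d_e}\prod_i(\deg i)^{2\deg i}
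\]
in modulus. Each signed measure is dominated by four times a probability measure under which $\sqrt Ny_e$ is sub-Gaussian. The Cauchy--Schwarz inequality and \eqref{radmom} finish the proof.
\end{proof}

For $A\subset[N]$ let $W^A$ agree with $W$ on $A\times A$ and with $G$ elsewhere. Relabelling $A$ in increasing order shows that $\E F(W^A)=g(|A|)$ for some function $g$. Thus $g(0)=\E F(G)$ and $g(N)=\E F(W)$. Let $\Delta g(j):=g(j+1)-g(j)$.

\begin{lem}\label{lem:diff}
For $0\le j\le N-L$ we have $|\Delta^Lg(j)|\le\big(CN^{24\delta}\sqrt L/N\big)^L$.
\end{lem}

\begin{proof}
With $A=[j]$ and $I=\{j+1,\dots,j+L\}$ we have
\[
\Delta^Lg(j)=\sum_{S\subset I}(-1)^{L-|S|}\,\E F(W^{A\cup S}).
\]
For each $S$, order the edges in $A\cup S$ that meet $S$, and expand the product of the measures $\mu_e=\gamma_e+\nu_e$ over them.

Consider first the terms with at least $3L$ factors $\nu_e$. Summing those that share their first $3L$ such factors restores $\mu_e$ on all later edges. This leaves one term $\langle F\rangle_T$ for each set $T$ of $3L$ edges. There are at most $L$ loops and $LN$ other edges to choose from. By Lemma \ref{lem:graph}, the total over all $S$ is at most
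\[
2^L\Big(CN^{6\delta}(3L)^4\big(LN^{-1}+LN\cdot N^{-3/2}\big)\Big)^{3L}\le N^{-L}.
\]

A term with fewer than $3L$ factors $\nu_e$ does not depend on $S$. It cancels in the alternating sum unless its edges cover $I$. In the surviving terms split $\nu_e=\nu_e^++\nu_e^-$ off the diagonal. For $i\in I$, all entries of row $i$ outside $T$ are Gaussian, and $F$ is invariant under changing the sign of row and column $i$. Hence $\langle F\rangle_T=0$ unless every $i\in I$ meets an even number of odd edges. As $q\le12L$, it remains to show that
\begin{equation}\label{graphsum}
\sum_TN^{-q/2}\prod_i(\deg i)^{2\deg i}\le(C\sqrt L/N)^L,
\end{equation}
where the sum runs over the surviving marked graphs.

We assign charges to the vertices of $I$. A loop or an even edge gives charge $1$ to each of its vertices in $I$. An odd edge gives $3/4$ to both ends if it lies in $I$, and $1/2$ to its end in $I$ otherwise. By the parity condition, the total charge of $i\in I$ satisfies $\operatorname{ch}(i)\ge\max\{1,\frac12\deg i\}$. If $T$ has $v$ vertices in $A$, then
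\[
\frac q2-v=L+x,\qquad x:=\sum_{i\in I}(\operatorname{ch}(i)-1)+\sum_{i\in A:\,\deg i\ge1}(\deg i-1)\in\tfrac14\mathbb N_0 .
\]
Call a vertex \emph{bad} if its contribution to $x$ is positive. That contribution is then at least $\frac18\deg i$, so the bad vertices have total degree at most $8x$. The other vertices have degree at most two in $I$, and degree one in $A$. The product in \eqref{graphsum} is thus at most $16^L(3L)^{16x}$.

To count the graphs with given $x$ and $v\le3L$, first list the vertices in $A$, in at most $N^v$ ways. The edges meeting a bad vertex number at most $8x$ and can be specified in at most $(9L^2)^{8x}$ ways. Every other edge is a loop, or joins $I$ to a vertex of degree one in $A$, or belongs to a matching inside $I$. We may place the endpoints in $A$ of these edges at the end of the list, in the order of their neighbours. Then these edges can be specified in at most $C^LL^{L/2}$ ways. So the left side of \eqref{graphsum} is at most
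\[
(C\sqrt L/N)^L\sum_{x\in\frac14\mathbb N_0}(CL^{32}/N)^x,
\]
and the last sum is bounded.
\end{proof}

Newton's formula reads
\[
g(N)=\sum_{k<L}\binom Nk\Delta^kg(0)+\sum_{j=0}^{N-L}\binom{N-1-j}{L-1}\Delta^Lg(j).
\]
The weights in the second sum add up to $\binom NL\le(eN/L)^L$, and $\sqrt L\ge N^{25\delta}$. Therefore
\begin{equation}\label{newton}
\Big|\E F(W)-\sum_{k<L}\binom Nk\sum_{V\subset[k]}(-1)^{k-|V|}\,\E F(W^V)\Big|\le(CN^{-\delta})^L\le e^{-2L}.
\end{equation}

\subsection{Reduction to Taylor coefficients}
Let $F^\flat(Z):=\E F(G+Z)$, where $Z$ is a complex matrix, symmetric if $\beta=1$. By the invariance of $G$, the homogeneous Taylor components of $F^\flat$ are polynomials in the traces $p_j=\Tr Z^j$. We write them as
\[
F_d=\sum_{|\lambda|=d}b_\lambda e_\lambda,\qquad e_\lambda:=\frac{p_{\lambda_1}\cdots p_{\lambda_l}}{z_\lambda},\qquad z_\lambda:=\prod_jj^{n_j}n_j!,
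\]
where $n_j$ is the number of parts of $\lambda$ equal to $j$. Put $m_\lambda:=\E\,e_\lambda(W+iG)$. Let $m_\lambda'$ be the part of this expectation that comes from monomials in the entries involving fewer than $L$ distinct indices.

\begin{lem}\label{lem:taylor}
We have $\big|\E F(W)-\sum_{|\lambda|\le n}m'_\lambda b_\lambda\big|\le2e^{-2L}$.
\end{lem}

\begin{proof}
Let $1\le|V|<L$ and $q=n+1$. A subscript $V$ denotes the $V\times V$ block, padded with zeros where needed. Put $f(Y):=F(G(Y))$ and $Z:=(W+iG')_V$, with $G'$ a further independent copy of $G$. Then
\begin{equation}\label{blockdiff}
\E F(W^V)-\sum_{d\le n}\E F_d(Z)=\E\Big[f(W_V)-\sum_{d\le n}\frac1{d!}\partial_Z^df(G_V)\Big],
\end{equation}
where $\partial_Z$ is the derivative in direction $Z$.

Every non-constant monomial in the entries of $G+iG'$ has mean zero. So the right side vanishes if $f$ is replaced by a polynomial of degree at most $n$. We may thus subtract from $f$ its Taylor polynomial of degree $n$ at $0$. For the remainder $\tilde f$ and Hermitian $Y$, Taylor's formula on the segment from $0$ to $Y$, Cauchy's estimates and \eqref{radius} give
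\[
\frac1{d!}|\partial_Z^d\tilde f(Y)|\le e^q\Big(\frac{2(\|Y\|+\|Z\|)}{r(Y)}\Big)^q,\qquad0\le d\le n.
\]
By \eqref{radmom} and sub-Gaussian moment bounds, \eqref{blockdiff} is at most $(CL\sqrt q\,N^{2\delta-1/2})^q\le N^{-6L/5}$ in modulus.

The coefficients in \eqref{newton} have total modulus at most $(2N)^L$. So we may replace $\E F(W^V)$ there by $\sum_{d\le n}\E F_d((W+iG')_V)$, at a cost of at most $e^{-2L}$. The alternating sum then selects the monomials whose index set is exactly $[k]$. The factor $\binom Nk$ accounts for all index sets of size $k$.
\end{proof}

\subsection{The moments $m_\lambda$}

\begin{lem}\label{lem:moments}
Each $m_\lambda$ is a polynomial in $\zeta=N^{-1/2}$ with coefficients independent of $N$. We have $m_\emptyset=1$, $m_{(1)}=0$, and for $d\ge2$ and complex $|\zeta|\le d^{-10}$,
\[
\sum_{|\lambda|=d}|m_\lambda(\zeta)|\le(Cd^{-1/4})^d .
\]
The same bound holds for $m'_\lambda$, and $m_\lambda'=m_\lambda$ if $|\lambda|<2L$. The generating function of the numbers $m_\lambda(0)$ is the right side of \eqref{lead}.
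\end{lem}

\begin{proof}
There are $d!/z_\lambda$ permutations $\pi$ of $[d]$ with cycle type $\lambda$. Expand the traces and group the index sequences by their order type, which is a surjection $\iota:[d]\to[v]$. This gives
\begin{equation}\label{mform}
m_\lambda=\frac1{d!}\sum_v\frac{\zeta^{d-2v}}{v!}\prod_{k<v}(1-k\zeta^2)\sum_{\pi,\iota}\E\prod_{a=1}^d\sqrt N(W+iG)_{\iota(a),\iota(\pi(a))} .
\end{equation}
For $m'_\lambda$ the sum is restricted to $v<L$. Call $a\to\pi(a)$ a step. The expectation vanishes if some loop is used by exactly one step, or some other edge by exactly one or two steps. So in a non-zero term every fibre of $\iota$ has at least two points. A fibre with exactly two points carries either a double loop or a single edge used four times. In particular $\gamma:=d-2v\ge0$. This proves polynomiality and the assertion for $|\lambda|<2L$.

There are at most $d!(e-2)^v\le d!$ such maps $\iota$, as their exponential generating function is $(e^x-1-x)^v$. Fix one. At most $3\gamma$ points lie in fibres of size at least three, so at most $6\gamma$ steps begin or end in such fibres. These steps can be chosen in at most $2^dd^{6\gamma}$ ways. The other steps define an involution on a set of two-point fibres, and can be chosen in at most $(Cv)^{v/2}$ ways. Sub-Gaussian moments of order $k$ are at most $(C\sqrt k)^k$, so the expectation is at most $C^dd^{3\gamma}$ in modulus. Finally,
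\[
v^{v/2}/v!\le C^dd^{-v/2}=C^dd^{-d/4+\gamma/4}.
\]
The sum of the moduli of all terms with $|\lambda|=d$ is therefore at most $C^dd^{-d/4}\sum_{\gamma\le d}(d^{10}|\zeta|)^\gamma$. This proves the bounds.

At $\zeta=0$ only $\gamma=0$ remains, and the weight factorizes over connected components. A double loop has weight $\sigma$. It arises from both permutations of two points and contributes $\sigma(y_1^2+y_2)/2!$. A fourfold edge has weight $\kappa$. There are three splittings of four points into two fibres. Each admits two permutations of type $(2,2)$ and two of type $(4)$ that exchange the fibres. The contribution is $6\kappa(y_2^2+y_4)/4!$. The exponential formula gives \eqref{lead}.
\end{proof}

\subsection{From Taylor coefficients to changes of variables}

\begin{lem}\label{lem:theta}
There are polynomials $\Theta_{\lambda\mu}(\e)$, depending only on $\beta$, such that
\[
\E(X_\lambda F)(G)=\sum_{|\mu|\le|\lambda|}\Theta_{\lambda\mu}(1/N)\,b_\mu\qquad\text{for }|\lambda|\le n.
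\]
They satisfy $\Theta_{\lambda\mu}(0)=1(\lambda=\mu)$ and $\Theta_{\lambda\emptyset}=1(\lambda=\emptyset)$. For $|\lambda|\le d$ and complex $|\e|\le1/(20d^5)$,
\[
\sum_\mu|\Theta_{\lambda\mu}(\e)-1(\lambda=\mu)|\le\frac12 .
\]
\end{lem}

\begin{proof}
Let $\e=1/N$. In matrix terms, $X_kF=\e\Tr[U_{k-1}(H)\nabla F(H)]$. Here the gradient is defined by $dF=\Tr(\nabla F\,dH)$, and is symmetric if $\beta=1$. It commutes with $\flat$. On a polynomial $P$ in the traces it acts by $\nabla P=\sum_iZ^{i-1}\,i\partial_iP$, where $\partial_i=\partial/\partial p_i$.

For a matrix-valued function $M$, Gaussian integration by parts gives $(HM)^\flat=\mathsf HM^\flat$, where $\mathsf HM:=ZM+\E[G\,\partial_GM]$. We have
\[
\E[GZ^aG]=\e\Tr Z^a+\e\Big(\frac2\beta-1\Big)Z^a,\qquad\E[G\Tr(Z^aG)]=\frac{2\e}\beta Z^a .
\]
Since $\e\Tr Z^0=1$, it follows that $\mathsf H=\mathsf S+\e\mathsf E$, with
\begin{align*}
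\mathsf S(Z^jP)&=Z^{j+1}P+1(j\ge1)Z^{j-1}P,\\
\mathsf E(Z^jP)&=\sum_{a=1}^{j-1}Z^{j-1-a}p_aP+\Big(\frac2\beta-1\Big)jZ^{j-1}P+\frac2\beta\sum_iZ^{i+j-1}\,i\partial_iP .
\end{align*}
Similarly $\e\Tr=\tau_0+\e\tau_1$, with $\tau_0(Z^jP)=1(j=0)P$ and $\tau_1(Z^jP)=1(j\ge1)p_jP$. Hence
\[
(X_kF)^\flat=\tilde X_kF^\flat,\qquad\tilde X_k:=(\tau_0+\e\tau_1)\,U_{k-1}(\mathsf H)\,\nabla .
\]
This identity can be iterated, because all functions involved are invariant and grow polynomially on Hermitian matrices, as do their derivatives.

Now regard $\e,Z,p_1,p_2,\dots$ as free variables. Let $\Theta_{\lambda\mu}(\e)$ be the constant term of $\tilde X_{\lambda_1}\cdots\tilde X_{\lambda_l}e_\mu$. The operator $\tilde X_k$ annihilates constants and lowers degrees by at most $k$. This gives the first formula and the value of $\Theta_{\lambda\emptyset}$.

Under the correspondence $Z^j\leftrightarrow U_j(x)$, the operator $\mathsf S$ is multiplication by $x$. Recall that $U_jU_b=U_{|j-b|}+U_{|j-b|+2}+\dots+U_{j+b}$. In particular $\tau_0U_{k-1}(\mathsf S)Z^{i-1}=1(i=k)$, so $\tilde X_k=k\partial_k$ at $\e=0$. Also $k\partial_ke_\mu$ is $e_{\mu\setminus k}$ if $k$ is a part of $\mu$, and zero otherwise. So $\Theta(0)$ is the identity.

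For the estimate, let $\|M\|_t$ be the largest modulus of a coefficient of $Z^be_\mu$ in $M$ with $b+|\mu|\le t$. The coefficient of $e_\mu$ in $p_aP$ is $an_a(\mu)$ times that of $e_{\mu\setminus a}$ in $P$, and $\sum_aan_a(\mu)=|\mu|$. We obtain
\begin{gather*}
\|\nabla P\|_t\le\|P\|_{t+1},\qquad\|\tau_0M\|_t\le\|M\|_t,\qquad\|\tau_1M\|_t\le t\|M\|_t,\\
\|\mathsf EM\|_t\le3(t+1)\|M\|_{t+1},\qquad\|U_j(\mathsf S)M\|_t\le(j+1)\|M\|_{t+j}.
\end{gather*}
The generating function $\sum_jz^jU_j(x)=(1-zx+z^2)^{-1}$ and the resolvent identity give
\[
U_j(\mathsf H)-U_j(\mathsf S)=\e\sum_{a+b=j-1}U_a(\mathsf S)\,\mathsf E\,U_b(\mathsf H).
\]
By induction on $j$, for $t+j<d$,
\[
\|U_j(\mathsf H)M\|_t\le2d\,\|M\|_{t+j},\qquad\|(U_j(\mathsf H)-U_j(\mathsf S))M\|_t\le6d^4|\e|\,\|M\|_{t+j}.
\]
Thus $\|(\tilde X_k-k\partial_k)P\|_t\le8d^4|\e|\,\|P\|_{t+k}$ for $t+k\le d$, while $\|k\partial_kP\|_t\le\|P\|_{t+k}$. The sum in the lemma is therefore at most $(1+8d^4|\e|)^d-1\le e^{2/5}-1<1/2$.
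\end{proof}

\subsection{The operator}
Let $d\ge2$ and $|\zeta|\le d^{-10}$. By Lemma \ref{lem:theta}, the matrix $\Theta(\zeta^2)$ indexed by partitions of size at most $d$ is invertible. Its inverse is analytic in $\zeta$ and has absolute row sums at most $2$. Put
\[
c_\mu^{(d)}(\zeta):=\sum_{|\lambda|=d}m_\lambda(\zeta)\,\big(\Theta(\zeta^2)^{-1}\big)_{\lambda\mu}\quad\text{for }|\mu|\le d,
\]
and $c_\mu^{(d)}:=0$ for $|\mu|>d$. Then $c_\emptyset^{(d)}=0$, and by Lemma \ref{lem:moments}
\begin{equation}\label{cd}
\sum_\mu|c_\mu^{(d)}(\zeta)|\le(Cd^{-1/4})^d .
\end{equation}
For $d\le n$ we have $N^{-1/2}\le d^{-10}/2$. Define
\[
c_\mu(N):=1(\mu=\emptyset)+\sum_{d=2}^nc_\mu^{(d)}(N^{-1/2}),
\]
using $m'_\lambda$ in place of $m_\lambda$ when $d\ge2L$. Then $\E(\cD_NF)(G)=\sum_{|\lambda|\le n}m_\lambda'b_\lambda$, and Lemma \ref{lem:taylor} proves (a).

For (b), put $c_{\emptyset,j}:=1(j=0)$. For $\mu\ne\emptyset$ let $c_{\mu,j}$ be the sum over all $d\ge2$ of the coefficient of $\zeta^j$ in $c_\mu^{(d)}$. By \eqref{cd} and Cauchy's estimates, these coefficients have $\ell^1$-norm in $\mu$ at most $d^{10j}(Cd^{-1/4})^d$. For $d\le n$, the Taylor remainder of order $J$ at $\zeta=N^{-1/2}$ has norm at most $2d^{10J}N^{-J/2}(Cd^{-1/4})^d$. Both bounds remain summable in $d$ after multiplication by $A^d$. The degrees $d\ge2L$ contribute $\cO(e^{-L})$ to each weighted sum. Finally $c_{\mu,0}=m_\mu(0)$. This proves (b).

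\subsection{Smooth test functions}
Let $\psi_j(x):=N^{1/4}(\sqrt{2\pi}\,j!)^{-1/2}\mathrm{He}_j(\sqrt Nx)e^{-Nx^2/4}$ be the orthonormal Hermite functions, and let $K_N(x,y):=\sum_{j<N}\psi_j(x)\psi_j(y)$. We have
\begin{equation}\label{hermite}
\begin{gathered}
\psi_j'=\frac{\sqrt N}2\big(\sqrt j\,\psi_{j-1}-\sqrt{j+1}\,\psi_{j+1}\big),\qquad\psi_{N-1}=\frac{\psi_N'}N+\frac x2\psi_N,\\
\psi_j''=N\Big(\frac{Nx^2}4-j-\frac12\Big)\psi_j .
\end{gathered}
\end{equation}
It is classical \cite[Chapters 6 and 7]{Meh} that $R_m^G$ has the density $R:=\sP_\beta[S_N]$, where
\begin{equation}\label{SN}
\begin{aligned}
S_N(x,y)&=K_N(x,y)+1(\beta=1)\,\frac N2\,\psi_{N-1}(x)\Psi(y),\\
\Psi(y)&=\frac12\int\sgn(y-t)\psi_N(t)\,dt+1(N\text{ odd})\,\frac2{N\int\psi_{N-1}} .
\end{aligned}
\end{equation}
On each chamber of $\R^m$, meaning a region where the order of the coordinates is fixed, $R$ is the restriction of an entire function. The vector fields $X_k$ are tangent to the walls $x_a=x_b$. So we may integrate by parts on each chamber without boundary terms, with the adjoints $X_k^*=-N^{-1}\sum_a\partial_{x_a}U_{k-1}(x_a)$.

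Let $|\cdot|$ denote the maximum norm. Applying Cauchy's estimates $l(\lambda)$ times, and shrinking the polydisc by $1/N$ each time, gives for any analytic $h$ and $|\lambda|\le n$
\begin{equation}\label{cauchy}
|X_\lambda^*h(x)|\le\big(C(1+|x|)\big)^{|\lambda|}\sup_{|z|\le l(\lambda)/N}|h(x+z)| .
\end{equation}

Let $C_1$ be a large constant. Put $\varpi(x):=1$ for $|x|\le C_1$ and $\varpi(x):=e^{-Nx^2/8}$ otherwise. For $j\le N$, real $x$ and $|z|\le1$ we have
\[
|\psi_j(x+z)|\le N^Ce^{CN|z|}\varpi(x).
\]
For $|x|\le C_1$ this follows from the differential equation in \eqref{hermite} and Gronwall's inequality, as $\psi_j$ and $\psi_j'$ are $\cO(N^C)$ on $\R$. For $|x|>C_1$ it follows from $|\mathrm{He}_j(y)|\le(|y|+\sqrt j)^j$. The constant in $\Psi$ is $\cO(N^C)$, because $\int\psi_{j+1}=\sqrt{j/(j+1)}\int\psi_{j-1}$. In every term of the determinant or Pfaffian, each variable occurs in at least one factor $\psi_j$. So the continuation of $R$ from each chamber satisfies $|R(x+z)|\le N^Ce^{CN|z|}\prod_a\varpi(x_a)$. By \eqref{cauchy},
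\begin{equation}\label{L1}
\|X_\lambda^*R\|_{L^1(\R^m)}\le N^{C}C^{|\lambda|}\qquad\text{for }|\lambda|\le n,
\end{equation}
with $C$ depending only on $m$.

Now let $f$ be as in (c). Then $|\hat f(t)|\le C_p(1+|t|/N)^{-p}$ for all $p$. Split $f=f_1+f_2$, where $f_1$ contains the frequencies with $\sum|t_a|\le N^{1+\delta}$. The sum of $f_1(x_{j_1},\dots,x_{j_m})$ over distinct indices is $CN^{2m}$ times an element of $\cB_N$, so (a) applies to it. The norm $\|f_2\|_\infty$ is smaller than every power of $N$. Since $R_m^W$ has mass at most $N^m$, and $\|\cD_N^*R\|_{L^1}\le N^C$ by (b) and \eqref{L1}, the part $f_2$ is negligible on both sides. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sine}]
We use the local coordinate $x=E+u/(N\rho)=E+\pi u\sin^2\theta/\Lambda$. Let $S$ be the kernel $(N\rho)^{-1}S_N$ in this coordinate. By Theorem \ref{thm:main}(c) and $\Lambda\le N$, for every $J$,
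\begin{equation}\label{start}
\langle\varphi\rangle_E=\sum_\lambda c_\lambda(N)\int\varphi\;X_\lambda^*\sP_\beta[S]\,du+\cO(\Lambda^{-J}),
\end{equation}
where now
\begin{equation}\label{Xloc}
X_k^*=-\rho\sum_a\partial_{u_a}U_{k-1}\big(E+\pi u_a\sin^2\theta/\Lambda\big).
\end{equation}

\subsection{The Gaussian expansion}
Put $\chi(u):=\sqrt{\pi\sin\theta}\,\psi_N(x)$ and $\Xi(u):=N\rho\sqrt{\pi\sin\theta}\,\Psi(x)$, so that $\Xi'=\chi$. By \eqref{hermite}, \eqref{SN} and the Christoffel--Darboux formula,
\begin{equation}\label{ode}
\chi''+\pi^2\omega\chi=0,\qquad\omega(u):=1+\frac{\frac12\sin\theta-\pi u\cos\theta}\Lambda-\frac{\pi^2u^2\sin^2\theta}{4\Lambda^2},
\end{equation}
and
\begin{equation}\label{Sloc}
\begin{aligned}
S(u,v)={}&\frac{\chi(u)\chi'(v)-\chi'(u)\chi(v)}{\pi^2(u-v)}-\frac{\sin\theta}{2\Lambda}\chi(u)\chi(v)\\
&+1(\beta=1)\frac\pi{2\Lambda}\Big(\rho\chi'(u)+\frac x2\chi(u)\Big)\Xi(v).
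\end{aligned}
\end{equation}

We use the Plancherel--Rotach asymptotics in their uniform form. This form is obtained by inserting the large-argument expansion of the Airy function into Olver's expansions \cite{Olv}. It states that, uniformly as $\Lambda\to\infty$, both $\chi(0)$ and $\chi'(0)$ have expansions
\begin{equation}\label{PR}
\Re\Big(e^{i\Phi}\sum_{j<J}\alpha_j(E)\Lambda^{-j}\Big)+\cO(\Lambda^{-J})
\end{equation}
with bounded coefficients $\alpha_j$. To second order they take the Liouville--Green form: for bounded $u$, and also after differentiation,
\begin{equation}\label{LG}
\chi(u)=\omega(u)^{-1/4}\cos A_u+\cO(\Lambda^{-2}),\qquad A_u:=A_0-\pi\int_0^u\sqrt\omega ,
\end{equation}
with a real phase $A_0=\Phi+\theta/2-\pi/4+\cO(\Lambda^{-1})$.

We show that $\Xi(0)$ also has the form \eqref{PR}. First, $\int\psi_0\Psi=0$. For even $N$ this holds by parity. For odd $N$, the first identity in \eqref{hermite} telescopes to $\frac d{dy}\int K_N(y,t)\,dt=-\frac N2\psi_N(y)\int\psi_{N-1}$. So $\Psi$ is a multiple of $1-\int K_N(\cdot,t)\,dt$, which is orthogonal to $\psi_0$.

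Next let $Q(x):=1+\frac1{2N}-\frac{x^2}4$, and write $\tilde a:=a/(N^2Q)$ for a smooth function $a$. Since $\psi_N''=-N^2Q\psi_N$,
\begin{equation}\label{parts}
a\psi_N=(\tilde a'\psi_N-\tilde a\psi_N')'-\tilde a''\psi_N .
\end{equation}
Put $a_0:=1$ and $a_{j+1}:=-\tilde a_j''$. Then $a_j$ is $(N^2Q^3)^{-j}$ times a polynomial in $x$ and $1/N$. On $(-2,2)$,
\[
\Psi(x)=\sum_{j<J}(\tilde a_j'\psi_N-\tilde a_j\psi_N')(x)+\int_0^xa_J\psi_N+\mathrm{const}.
\]
Integrate this against $\psi_0$ times a cutoff that is supported in $[-1,1]$ and equal to one near $0$. The left side gives an exponentially small number. The sum gives less than every power of $N$: differentiating $\psi_0$ costs $\sqrt N$, so each further use of \eqref{parts} gains $1/N$. Hence the constant is $\cO(N^{-2J})$.

By \eqref{PR}, $|\psi_N|\le CQ^{-1/4}$ between $0$ and $E$. So the integral and the constant contribute $\cO(\Lambda^{1-2J})$ to $\Xi(0)$. Since $Q(E)=\sin^2\theta\,(1+\sin\theta/(2\Lambda))$, the sum contributes a linear combination of $\chi(0)$ and $\chi'(0)$ whose coefficients have expansions in $1/\Lambda$, bounded in $E$. Thus $\Xi(0)$ has the form \eqref{PR}, with leading term $-\chi'(0)/\pi^2$.

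The fundamental solutions of \eqref{ode} are entire in $u$ and $1/\Lambda$. By Gronwall's inequality they are $\cO(e^{C|u|})$ when $|1/\Lambda|\le1/(1+|u|)$. Cauchy's estimates in $1/\Lambda$ give expansions with remainders $\cO(\Lambda^{-J}e^{C|u|})$ for complex $|u|\le2\sqrt\Lambda$. Such expansions are preserved by differentiation, by integration, and by the division by $u-v$ in \eqref{Sloc}, where the numerator vanishes on the diagonal. The kernel $S$ is quadratic in $\chi(0),\chi'(0),\Xi(0)$, and $\sP_\beta[S]$ has degree at most $m$ in $S$. So the continuation from each chamber satisfies
\begin{equation}\label{Gexp}
\sP_\beta[S]=\sum_{j<J}\Lambda^{-j}\sum_{|k|\le m}e^{2ik\Phi}r^G_{j,k}(E;u)+\cO(\Lambda^{-J}e^{C|u|}),\qquad|u|\le\sqrt\Lambda .
\end{equation}
The coefficients $r_{j,k}^G$ are entire and $\cO(e^{C|u|})$, uniformly in $E$.

\subsection{The complete expansion}
Let $\varphi$ be supported in $|u|\le u_0$. In the local coordinate, the polydiscs of \eqref{cauchy} lie in $|u|\le u_0+l(\lambda)\rho$. Since $\rho\le(\Lambda/N)^{1/3}\le(\Lambda/N)^{1/200}$, we have $n\rho\le C\Lambda^{1/200}$. So \eqref{Gexp} holds on all polydiscs needed for \eqref{start}, and $X_\lambda^*$ maps its remainder to $\cO(C^{|\lambda|}\Lambda^{-J})$.

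By \eqref{Xloc}, each $X_\lambda^*r^G_{j,k}$ is a polynomial in $1/\Lambda$. The proof of \eqref{cauchy} bounds it by $\cO(C^{|\lambda|})$, for every $\lambda$ and all complex $|1/\Lambda|\le1/(1+u_0+l(\lambda)\rho)$. Its first $J$ Taylor coefficients are therefore $\cO(C^{|\lambda|})$. For $|\lambda|\le n$ its Taylor remainder is $\cO(C^{|\lambda|}\Lambda^{-J})$.

By Theorem \ref{thm:main}(b), all these bounds can be summed against the coefficients in \eqref{start}. Writing $N^{-j/2}=\Lambda^{-j/2}\sin^{3j/2}\theta$ and collecting powers gives \eqref{complete}.

\subsection{The fluctuation term}
By \eqref{LG}, up to $\cO(\Lambda^{-2})$, the first term of \eqref{Sloc} equals
\[
\frac{\sin(A_v-A_u)}{\pi(u-v)}+\frac{\cos\theta}{4\Lambda}\sin(A_u+A_v),
\]
and
\[
\frac{A_v-A_u}{\pi(u-v)}=1+\frac{\sin\theta-\pi(u+v)\cos\theta}{4\Lambda}+\cO(\Lambda^{-2}).
\]
In the other two terms we may replace $\chi(u)$ by $\cos A_u$, the factor $\rho\chi'(u)+\frac x2\chi(u)$ by $\cos(A_u-\theta)$, and $\Xi(v)$ by $-\pi^{-1}\sin A_v$. Also
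\[
\sin(A_u+A_v-\theta)=-\cos(2\Phi-\pi(u+v))+\cO(\Lambda^{-1}).
\]
Adding up gives $S=\Ks+\fluc^G_\beta+\cO(\Lambda^{-2})$, where $\fluc_\beta^G$ is $\fluc_\beta$ with $\sigma=\kappa=0$.

Let $r_0:=\sP_\beta[\Ks]$, and let $\sP'$ be the derivative of $\sP_\beta$ at $\Ks$. It is linear and commutes with translations. Put $\mathsf Mr:=\sum_a\partial_{u_a}(u_ar)$. Differentiating the identity $t^mr_0(tu)=\sP_\beta[t\Ks(t\,\cdot,t\,\cdot)](u)$ at $t=1$ gives $\mathsf Mr_0=\sP'[\cos\pi(u-v)]$. In particular $Dr_0=D\mathsf Mr_0=0$. By \eqref{Xloc},
\[
X_k^*=-\rho U_{k-1}(E)D-N^{-1}U_{k-1}'(E)\mathsf M+\cO(\Lambda^{-2}).
\]
So, up to order $\Lambda^{-1}$, only partitions with at most one part act non-trivially on $r_0$. Put $a:=\frac\sigma2U_1+\frac\kappa4U_3$ and $b:=\sigma+\frac\kappa2E^2$. By \eqref{lead}, the terms of \eqref{complete} up to order $\Lambda^{-1}$ are
\[
r_0-\frac{a'(E)}N\,\sP'[\cos\pi(u-v)]+\exp\Big(-\rho a(E)D+\frac12\rho^2bD^2\Big)\sP'[\fluc_\beta^G].
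\]
On kernels, $D$ acts as $\partial_u+\partial_v$. The exponential therefore replaces $u+v$ by $u+v-2\rho a(E)$. It also multiplies the cosine containing $2\Phi$ by
\[
e^{-2\pi^2\rho^2b}=e^{-2\sigma\sin^2\theta-\kappa\sin^22\theta}.
\]
Finally, $2\pi\rho a(E)=\sigma\sin2\theta+\frac\kappa2\sin4\theta$. Differentiating this identity in $\theta$ gives
\[
4\sin^3\theta\,a'(E)-2\pi\rho a(E)\cos\theta=-2\sin\theta\,(\sigma\cos2\theta+\kappa\cos4\theta).
\]
The terms above thus equal $r_0+\sP'[\fluc_\beta]=\sP_\beta[\Ks+\fluc_\beta]+\cO(\Lambda^{-2})$. Taking $J=3$ in \eqref{complete} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Apply Theorem \ref{thm:main}(c) to $f(x)=\varphi(u)$, where $x_a=2+N^{-2/3}u_a$. In this coordinate
\[
X_k=N^{-1/3}\sum_aU_{k-1}(2+N^{-2/3}u_a)\,\partial_{u_a}.
\]
Fix a large integer $l_0$. If $l(\lambda)\ge l_0$, let the last $l_0$ factors of $X_\lambda$ act on $f$, and move the others onto $R$. By \eqref{L1},
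\[
\Big|\int X_\lambda f\,dR_m^G\Big|\le N^{C-l_0/3}\,C(l_0,\varphi)^{|\lambda|},
\]
with an exponent $C$ that does not depend on $l_0$. By Theorem \ref{thm:main}(b), these partitions contribute $\cO(N^{-J})$ in total once $l_0$ is large.

If $l(\lambda)<l_0$, then $X_\lambda\varphi$ is $N^{-l(\lambda)/3}$ times a polynomial in $N^{-2/3}$. Its coefficients of any fixed order are differential operators with polynomial coefficients, of bounded order and degree, applied to $\varphi$. These coefficients, and the constants in the Taylor remainders, are $\cO(C^{|\lambda|})$. Summing with Theorem \ref{thm:main}(b) gives an expansion in powers of $N^{-1/6}$. Its remainder is of the stated order, because the rescaled measures $R_m^G$ are locally bounded at the edge \cite[Sections 3.7 and 3.9]{AGZ}.

Since $U_{k-1}(2)=k$, the terms up to order $N^{-2/3}$ come from \eqref{lead} with $y_k=kN^{-1/3}D$. They are those of
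\[
\exp\Big((\sigma+\kappa)N^{-1/3}D+\Big(\frac\sigma2+\kappa\Big)N^{-2/3}D^2\Big),
\]
which gives $P_0,\dots,P_4$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.
\bibitem{BFG} F. Bekerman, A. Figalli and A. Guionnet, Transport maps for $\beta$-matrix models and universality, \emph{Comm. Math. Phys.} 338 (2015).
\bibitem{Bor} F. Bornemann, Asymptotic expansions of the limit laws of Gaussian and Laguerre (Wishart) ensembles at the soft edge, arXiv:2403.07628.
\bibitem{BEYY} P. Bourgade, L. Erd\H os, H.-T. Yau and J. Yin, Fixed energy universality for generalized Wigner matrices, \emph{Comm. Pure Appl. Math.} 69 (2016).
\bibitem{BH} P. Bourgade and J. Huang, Loop equations characterize random matrix statistics, arXiv:2607.07617.
\bibitem{CES} G. Cipolloni, L. Erd\H os and D. Schr\"oder, On the spectral form factor for random matrices, \emph{Comm. Math. Phys.} 401 (2023).
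\bibitem{EPRSY} L. Erd\H os, S. P\'ech\'e, J. A. Ram\'irez, B. Schlein and H.-T. Yau, Bulk universality for Wigner matrices, \emph{Comm. Pure Appl. Math.} 63 (2010).
\bibitem{ESY} L. Erd\H os, B. Schlein and H.-T. Yau, Local semicircle law and complete delocalization for Wigner random matrices, \emph{Comm. Math. Phys.} 287 (2009).
\bibitem{FS} Y. V. Fyodorov and H.-J. Sommers, Random matrices close to Hermitian or unitary: overview of methods and results, \emph{J. Phys. A} 36 (2003).
\bibitem{GFF} T. M. Garoni, P. J. Forrester and N. E. Frankel, Asymptotic corrections to the eigenvalue density of the GUE and LUE, \emph{J. Math. Phys.} 46 (2005).
\bibitem{Joh} K. Johansson, Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices, \emph{Comm. Math. Phys.} 215 (2001).
\bibitem{KKP} A. M. Khorunzhy, B. A. Khoruzhenko and L. A. Pastur, Asymptotic properties of large random matrices with independent entries, \emph{J. Math. Phys.} 37 (1996).
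\bibitem{KWB} D. Kunisky, A. S. Wein and A. S. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636.
\bibitem{LS} B. Landon and P. Sosoe, Applications of mesoscopic CLTs in random matrix theory, \emph{Ann. Appl. Probab.} 30 (2020).
\bibitem{LSY} B. Landon, P. Sosoe and H.-T. Yau, Fixed energy universality of Dyson Brownian motion, \emph{Adv. Math.} 346 (2019).
\bibitem{Meh} M. L. Mehta, \emph{Random Matrices}, 3rd ed., Elsevier, 2004.
\bibitem{NV} T. Neuschel and M. Venker, Transition analysis: from the Airy and Pearcey kernels to the sine kernel, arXiv preprint, December 2024.
\bibitem{Olv} F. W. J. Olver, Uniform asymptotic expansions for Weber parabolic cylinder functions of large orders, \emph{J. Res. Nat. Bur. Standards} 63B (1959).
\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-Gaussian concentration, \emph{Electron. Commun. Probab.} 18 (2013).
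\bibitem{SX} K. Schnelli and Y. Xu, Convergence rate to the Tracy--Widom laws for the largest eigenvalue of Wigner matrices, \emph{Comm. Math. Phys.} 393 (2022).
\bibitem{Shc} M. Shcherbina, Change of variables as a method to study general $\beta$-models: bulk universality, \emph{J. Math. Phys.} 55 (2014).
\bibitem{Sos} A. Soshnikov, Universality at the edge of the spectrum in Wigner random matrices, \emph{Comm. Math. Phys.} 207 (1999).
\bibitem{TV} T. Tao and V. Vu, Random matrices: universality of local eigenvalue statistics, \emph{Acta Math.} 206 (2011).
\bibitem{Zha} A. Zhang, Quantitative gap universality for Wigner matrices, arXiv:2507.20442.
\end{thebibliography}

\end{document}
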